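# How Many Zone Sizes Does an Electric Vehicle Fleet Need? Near-Tight Bounds and NP-Hardness in the Continuous Approximation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the electric vehicle fleet sizing problem (EVFSP) of González-Rodríguez, Froger, Jabali and Naoum-Sawaya, a disk is cut into rings and each ring into zones, one per vehicle. Vehicles charge at the depot along a concave piecewise linear curve under a time-of-use tariff. Those authors showed that the zones of a ring can be taken equal when the resulting charging cost function is convex. We determine how far this result extends.

Let $\lambda$ be an explicit bound on the marginal charging cost. Over instances whose daily vehicle cost is at least $8\lambda$, the worst-case loss from allowing only $k$ zone sizes per ring lies between $\lambda 2^{-k}/56$ and $1216\,\lambda\sqrt k\,2^{-k}$. The upper bound does not depend on the size of the fleet. Under the same assumption, optimal solutions have logarithmically many rings, and the convex lower bound of those authors is within $38\lambda$ of the optimum.

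We also identify the curves, and the tariffs, that by themselves guarantee that equal zones are optimal. Fix any non-linear curve and let a two-price tariff be the input, or fix any tariff whose price falls at least once and let the curve be the input. In both settings, optimal solutions can need arbitrarily many zone sizes, and the EVFSP is NP-hard. For linear curves and for non-decreasing tariffs, equal zones are optimal.

**Keywords:** Continuous Approximation, Electric Vehicles, Region Partitioning, Sparse Solutions, Computational Complexity

## 1 Introduction

Continuous approximation (CA) models of a circular delivery region traditionally give all zones of a ring the same size. González-Rodríguez et al. (2024) dropped this convention for electric vehicles (EVs). The cost of charging an EV for a route can be a non-convex function of the route length, so shortening one route and lengthening another may pay. Their mixed integer non-linear program for the EVFSP therefore sizes every zone separately.

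They proved that this freedom is unnecessary when the charging cost function is convex, and that the function is convex when prices increase over the charging interval. For the non-convex case they reported experiments. The optimal solutions of 50 single-ring instances had between one and four sector sizes, and equalizing the sectors raised the charging cost by less than 1% on average. They also proposed a convex lower bound, without a guarantee on its quality.

These findings suggest several questions. Is a bounded number of sizes always enough? If not, what does a limit of $k$ sizes cost? Can the condition on prices be weakened? Is the problem intrinsically hard? We answer these questions within the original model.

Let $OPT$ be the optimal cost, and let $OPT_k$ be the optimal cost with at most $k$ zone sizes in each ring. Let $W$ be the daily cost of a vehicle, and let $\lambda$ be the bound on the marginal charging cost defined in (1) below. Our main result (Theorem 4.1 and Example 5.1) is that, for every $k\ge1$,

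$$
\frac{2^{-k}}{56}\;\le\;\sup_{\text{instances with } W\ge 8\lambda}\frac{OPT_k-OPT}{\lambda}\;\le\;1216\,\sqrt k\,2^{-k}.
$$

For these instances, an error of at most $\varepsilon\lambda$ therefore requires $\log_2(1/\varepsilon)-O(1)$ sizes in the worst case, and $\log_2(1/\varepsilon)+\frac12\log_2\log_2(1/\varepsilon)+O(1)$ sizes always suffice. The upper bound holds ring by ring for every $W>0$.

Our second result (Theorems 5.1 and 5.2) is that the known condition on the tariff cannot be weakened. If the price falls even once, suitable charging curves force arbitrarily many zone sizes and make the EVFSP NP-hard. The same holds for every non-linear curve under suitable two-price tariffs.

Section 2 reviews related work and Section 3 states the model. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Literature review

Our analysis connects CA models of EV fleets with the theory of sparse solutions of integer programs.

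### 2.1 Region partitioning and EV charging

The ring-radial model is due to Newell and Daganzo (1986), and Jabali et al. (2012) applied it to fleet composition. Piecewise linear charging curves were used in routing by Montoya et al. (2017). Pelletier et al. (2018) and Klein and Schiffer (2023) combined such curves with time-dependent prices. The hardness results of de Weerdt et al. (2017) concern vehicles that compete for a limited supply. In the EVFSP, the vehicles are identical and each has its own charger. We know of no earlier hardness result for it, and of no bound on the loss from limiting the number of zone sizes.

### 2.2 Sparse solutions

Eisenbrand and Shmonin (2006) bounded the support of solutions of integer programs by exchanging two sets of columns with equal sums. Aliev et al. (2018) and Berndt et al. (2023) sharpened these bounds, and Chan and He (2021) exchanged whole multiplicities in the unbounded knapsack problem. Such bounds depend on the magnitude of the integer data, whereas zone sizes are real numbers.

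The closest result is that of Kuhlmann et al. (2024). They showed that a non-negative integer combination of numbers $0<a_1\le\dots\le a_n$ can be approximated within $2^{1-k}a_1$ using only $k$ of them, and that the error can be $2^{-k}a_1$. Their problem has no objective function. Here the ring must be covered exactly and the cost must be nearly preserved, so we need exchanges that can be made in both directions. We find them with the second-moment argument of Erdős and Moser (Erdős, 1956).

Powers of two, which we use in the lower bounds, are a standard device for forcing large supports. Error bounds that do not grow with the number of terms in a separable objective go back to Aubin and Ekeland (1976), and our bounds for equal zones and for the convex relaxation are in that spirit.

## 3 Problem description

We restate the model of González-Rodríguez et al. (2024). The region is a disk of radius $L$ with customer density $\delta$. Each EV has range $R>2L$ and daily cost $W>0$. We assume that EVs return empty. A reserve $r^{\min}$ is handled by replacing $R$ with $R(1-r^{\min})$ and rescaling the charging curve.

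### 3.1 The charging cost function

The charging curve $f:[0,a_B]\to[0,1]$ gives the state of charge (SoC) as a function of the time spent charging, with $f(0)=0$ and $f(a_B)=1$. It is piecewise linear, with breakpoints $0=a_0<\dots<a_B$ and slopes $\rho_1>\dots>\rho_B>0$.

The tariff consists of $P$ consecutive periods with lengths $\Delta_p$ and total length $H\ge a_B$. The price $\Gamma_p>0$ of period $p$ is expressed per full battery. A schedule charges for a time $\omega_p\in[0,\Delta_p]$ in period $p$. With $t_p=\omega_1+\dots+\omega_p$, the charging cost function is

$$
c(r)=\min\Big\{\sum_{p=1}^P\Gamma_p\big(f(t_p)-f(t_{p-1})\big):\ f(t_P)=r\Big\}.
$$

Our unit of cost is

$$
\lambda=\Gamma_{\min}+(\Gamma_{\max}-\Gamma_{\min})\,\rho_1/\rho_B. \tag{1}
$$

**Lemma 3.1.** *The function $c$ is non-decreasing and $\lambda$-Lipschitz.*

*Proof.* Truncating a schedule does not raise its cost, so $c$ is non-decreasing. Let $r<r'$. Extend an optimal schedule for $r$ to a schedule for $r'$ by adding a time $\epsilon_p\ge0$ in each period. Then $\sum_p\epsilon_p\le(r'-r)/\rho_B$. By concavity, the energy bought in period $p$ changes by some $e_p\le\rho_1\epsilon_p$. Since $\sum_pe_p=r'-r$, the cost changes by

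$$
\Gamma_{\min}(r'-r)+\sum_p(\Gamma_p-\Gamma_{\min})e_p\le\lambda(r'-r). \qquad\square
$$

### 3.2 Rings and zones

Consider a zone that occupies a fraction $u$ of the ring between radii $\tilde a<\tilde b$. Its route has length

$$
2\tilde b+\frac{\pi^2\delta}{6}(\tilde a+\tilde b)^2(\tilde b-\tilde a)\,u^2 .
$$

This expression follows from constraints (9)–(12) of the original model. For a sector, put $\tilde a=0$ and $\theta=\pi u$. For a trapezoid, put $w=\pi(\tilde a+\tilde b)u/2$.

From now on, radii are measured in units of $R/2$. For $0\le a<b<1$, define

$$
\varphi(a,b)=(a+b)^2(b-a),\qquad \nu(a,b)=\sqrt{\frac{K\varphi(a,b)}{1-b}},\qquad K=\frac{\pi^2\delta R^2}{48}.
$$

We call $y=u\,\nu(a,b)$ the *size* of the zone. The zone needs an SoC of $b+(1-b)y^2$, so it is feasible exactly when $y\le1$. Its cost is

$$
h(y)=W+c\big(b+(1-b)y^2\big).
$$

By Lemma 3.1, $h$ is non-decreasing and $\ell$-Lipschitz, where $\ell=2\lambda(1-b)$. We write $F=W+c(1)=h(1)$.

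A *division* of the ring is a finite list of sizes in $(0,1]$ with sum $\nu(a,b)$. A solution of the EVFSP consists of radii $0=b_0<b_1<\dots<b_q=2L/R$ and a division of each ring. Its cost is the total cost of its zones. We impose no prior limit on the number of rings or zones. All minima below are attained by compactness, because $W>0$ bounds the number of zones and empty rings and zones can be deleted.

**Lemma 3.2.** *Consider a ring, with $\nu=\nu(a,b)$.*

*(a) A division into $n$ zones costs at least $nF-\ell(n-\nu)$.*

*(b) The division into $\lceil\nu\rceil$ equal zones costs at most $\lceil\nu\rceil F$.*

*(c) If $F\ge\ell$, every division costs at least $\lceil\nu\rceil F-\ell$.*

*Proof.* Parts (a) and (b) follow from $F-\ell(1-y)\le h(y)\le F$. If $F\ge\ell$, the bound in (a) is non-decreasing in $n$. Since $n\ge\lceil\nu\rceil$, part (c) follows. $\square$

## 4 Upper bounds on the loss from using $k$ sizes

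We first treat one ring. We then show that the losses of all rings of an optimal solution have a bounded sum. Throughout, let

$$
\varepsilon_k=\min\{1,\ 32\sqrt k\,2^{-k}\}.
$$

### 4.1 A single ring

The following lemma provides an exchange that nearly preserves the total size and can be applied with either sign.

**Lemma 4.1.** *Let $N\ge1$. Let $y_0,\dots,y_N\in(0,1]$, and let $x_0,\dots,x_N$ be positive integers with $x_iy_i\le x_0y_0$ for all $i$. There is an integer vector $z$ such that $|z_i|\le x_i$ for all $i$, with equality for some $i$, and*

$$
\Big|\sum_iz_iy_i\Big|\le4\sqrt N\,2^{-N}.
$$

*Proof.* For $I\subseteq\{1,\dots,N\}$, let $X(I)=\sum_{i\in I}x_iy_i/y_0$. Each term is at most $x_0$, so for a uniformly random $I$ the variance of $X(I)$ is at most $Nx_0^2/4$. By Chebyshev's inequality, at least $\frac34 2^N$ sets have their value in an interval of length $2\sqrt N x_0$. This interval is covered by $\lceil2\sqrt N\rceil\le3\sqrt N$ intervals of length $x_0$. One of them therefore contains the values of $C\ge2^N/(4\sqrt N)$ sets.

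If $C\ge2$, two of these sets, $I$ and $J$, have values within $1/C$ of each other modulo 1. If $C=1$, take $I=\{1\}$ and $J=\emptyset$. In both cases $|X(I)-X(J)|\le x_0$. The nearest integer $j$ to $X(I)-X(J)$ thus satisfies $|j|\le x_0$ and $|X(I)-X(J)-j|\le1/C$.

Put $z_0=-j$, $z_i=x_i$ for $i\in I\setminus J$, $z_i=-x_i$ for $i\in J\setminus I$, and $z_i=0$ otherwise. Then $|\sum_iz_iy_i|=y_0|X(I)-X(J)-j|\le1/C$. $\square$

**Proposition 4.1.** *Fix a ring. Let $V$ be the least cost of a division, and let $V_k$ be the least cost of a division with at most $k$ distinct sizes. For every $W>0$ and $k\ge1$, we have $V_k-V\le\ell\varepsilon_k$.*

*Proof.* We first show that $V_1\le V+\ell$. If $F\ge\ell$, this follows from Lemma 3.2(b) and (c). Otherwise, let $y^*$ minimize $h(y)/y$ on $(0,1]$, so that $V\ge\nu h(y^*)/y^*$. The division into $\lceil\nu/y^*\rceil$ equal zones costs at most $(\nu/y^*+1)h(y^*)\le V+F<V+\ell$. Since $V_k\le V_1$, this settles every $k$ with $\varepsilon_k=1$, including $k\le2$.

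We now claim that

$$
V_{n-1}-V_n\le4\ell\sqrt{n-3}\;2^{-(n-3)}\qquad(n\ge4). \tag{2}
$$

Take a division attaining $V_n$. We may assume that it has exactly $n$ sizes $y_0,\dots,y_{n-1}$, with multiplicities $x_0,\dots,x_{n-1}$, and that $x_0y_0$ is the largest of the products $x_iy_i$. Apply Lemma 4.1 to the first $n-2$ sizes, so that $N=n-3$, and put $z_{n-2}=z_{n-1}=0$. Choose the sign of $z$ so that $e=\sum_iz_iy_i\ge0$.

The multiplicity vectors $x+z$ and $x-z$ are non-negative. They describe lists with total sizes $\nu+e$ and $\nu-e$ and with average cost $V_n$. At least one of the lists has at most $n-1$ distinct sizes. Let

$$
s=\sum_i(x_i-z_i)(1-y_i)>0
$$

be the spare capacity of the second list.

*Case $s\ge e$.* Multiply all sizes in the first list by $\nu/(\nu+e)$, which does not raise its cost. In the second list, replace each size $y$ by $y+(e/s)(1-y)$, which raises its cost by at most $\ell e$. Both lists are now divisions, and neither has more distinct sizes than before. One therefore costs at least $V_{n-1}$ and the other at least $V_n$. Hence $V_{n-1}+V_n\le2V_n+\ell e$.

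*Case $s<e$.* The zones of sizes $y_{n-2}$ and $y_{n-1}$ have total spare capacity less than $e$. In the original division, give all these zones their mean size. The total increase in the sizes of the zones that grow is less than $e$. Hence $V_{n-1}\le V_n+\ell e$.

This proves (2). We have $V_n=V$ for large $n$. For $k\ge3$, summing (2) gives

$$
V_k-V\le4\ell\sum_{N\ge k-2}\sqrt N\,2^{-N}
=32\,\ell\,2^{-k}\sum_{j\ge0}2^{-j-1}\sqrt{k-2+j}
\le32\,\ell\,2^{-k}\sqrt{k-1}.
$$

The last step is Jensen's inequality, since the weights $2^{-j-1}$ have sum 1 and mean 1. $\square$

The proof uses only that $h$ is positive, non-decreasing and Lipschitz on $[0,1]$. It therefore applies to any such cost of splitting a workload among identical servers.

### 4.2 The number of rings

Four consecutive rings that are close together can be merged so as to save a vehicle.

**Lemma 4.2.** *Let $0\le b_0<\dots<b_4<1$ satisfy $1-b_0\le\frac54(1-b_4)$, and let $n_i=\lceil\nu(b_{i-1},b_i)\rceil$. Then $\nu(b_0,b_4)\le n_1+n_2+n_3+n_4-1$.*

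*Proof.* Write $\varphi_i=\varphi(b_{i-1},b_i)$, and let $n_j$ be the largest of the $n_i$. We have

$$
\varphi(a,b)=\tfrac43(b^3-a^3)-\tfrac13(b-a)^3\qquad\text{and}\qquad b^3-a^3\le\varphi(a,b).
$$

Together these give

$$
\varphi(b_0,b_4)\le\varphi_j+\tfrac43\sum_{i\ne j}\varphi_i. \tag{3}
$$

Next, $b_j-b_{j-1}\le b_4-b_0\le\frac14(1-b_j)$, so $\varphi_j\le4b_j^2(b_j-b_{j-1})\le b_j^2(1-b_j)$. Also, $\sum_{i>j}\varphi_i\ge4b_j^2(b_4-b_j)$. Consequently,

$$
\frac{\varphi_j}{1-b_4}-\frac{\varphi_j}{1-b_j}
=\frac{\varphi_j(b_4-b_j)}{(1-b_j)(1-b_4)}
\le\frac14\sum_{i>j}\frac{\varphi_i}{1-b_4}. \tag{4}
$$

Combine (3) and (4) with $1/(1-b_4)\le\frac54/(1-b_i)$. Since $(\frac43+\frac14)\frac54<2$, we obtain

$$
\nu(b_0,b_4)^2\le n_j^2+2\sum_{i\ne j}n_i^2.
$$

Let $s=\sum_{i\ne j}n_i$. From $n_i^2\le n_j(n_i-1)+n_i$, the right-hand side is at most $n_j^2+2n_j(s-3)+2s$. Subtracting this from $(n_j+s-1)^2$ leaves $4n_j-3+(s-2)^2$, which is positive. $\square$

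**Proposition 4.2.** *If $W\ge8\lambda$, the radii of every optimal solution satisfy*

$$
\sum_{i=1}^q(1-b_i)\le19\qquad\text{and}\qquad q\le3+4\log_{5/4}\frac{R}{R-2L}.
$$

*Proof.* Suppose that four consecutive rings satisfy the hypothesis of Lemma 4.2. By Lemma 3.2(c), they cost at least $F\sum_in_i-8\lambda$. By Lemmas 4.2 and 3.2(b), they can be replaced by one ring of cost at most $F\sum_in_i-F$. This contradicts optimality, because $F>8\lambda$.

Thus $1-b_{i+4}<\frac45(1-b_i)$ whenever $i+4\le q$, and so $1-b_i\le(4/5)^{\lfloor i/4\rfloor}$. Summing over $i\ge1$ gives the first bound. Taking $i=q$ gives the second. $\square$

### 4.3 The whole region

**Theorem 4.1.** *Let $k\ge1$.*

*(a) For every $W>0$, if an optimal solution has radii $b_1,\dots,b_q$, then $OPT_k-OPT\le2\lambda\varepsilon_k\sum_i(1-b_i)$.*

*(b) If $W\ge8\lambda$, then $OPT_k-OPT\le38\lambda\varepsilon_k\le1216\,\lambda\sqrt k\,2^{-k}$.*

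*Proof.* For (a), apply Proposition 4.1 to each ring. Part (b) then follows from Proposition 4.2. $\square$

The loss is therefore bounded independently of the fleet size. In particular, when the optimum has one ring, equal zones lose at most $2\lambda$. This is consistent with the small relative losses observed by González-Rodríguez et al. (2024).

Their lower bound replaces $c$ by its lower convex envelope $\check c$. Let $LB$ be the optimal value of the resulting problem.

**Corollary 4.1.** *If $W\ge8\lambda$, then $OPT-38\lambda\le LB\le OPT$.*

*Proof.* We have $LB\le OPT$ because $\check c\le c$. The function $\check c$ is non-negative, non-decreasing and $\lambda$-Lipschitz, and $\check c(1)=c(1)$. Hence Lemma 3.2 and Proposition 4.2 also hold for $\check c$.

Take a solution that is optimal for $\check c$, and let $n=\sum_i\lceil\nu(b_{i-1},b_i)\rceil$. Lemma 3.2(c) and Proposition 4.2 give $LB\ge nF-38\lambda$. Lemma 3.2(b), applied to the same rings with the function $c$, gives $OPT\le nF$. $\square$

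## 5 Lower bounds and NP-hardness

If $f$ is linear, it is optimal to use the cheapest periods first, so $c$ is convex. If the prices are non-decreasing, $c$ is convex by Proposition 3.4 of González-Rodríguez et al. (2024). In both cases $h$ is convex and $OPT_1=OPT$, which is their Proposition 4.2. We consider the two complementary settings.

- **Fixed curve.** A curve with $B\ge2$, a length $H\ge a_B$ and two prices $\Gamma^-<\Gamma^+$ are fixed. The input specifies when each price applies.
- **Fixed tariff.** A tariff with $\Gamma_p>\Gamma_{p+1}$ for some $p$ is fixed. The input specifies the curve.

### 5.1 Charging cost functions with prescribed slopes

Let $0<\alpha<\beta$ and $d_0>0$. Let $O\subseteq[0,d_0]$ be a union of $n\ge1$ disjoint closed intervals of positive length. We say that $c$ has *pattern $O$* if

$$
c(1)-c(1-d)=\alpha d+(\beta-\alpha)\,|O\cap[0,d]|\qquad(0\le d\le d_0), \tag{5}
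$$

where $|\cdot|$ denotes length. Lemma 3.1 then implies $\beta\le\lambda$. We show that every pattern occurs in both settings.

**Lemma 5.1.** *In the fixed-curve setting, let*

$$
\alpha=\Gamma^+,\qquad
\beta=\Gamma^++(\Gamma^+-\Gamma^-)\Big(\frac{\rho_{B-1}}{\rho_B}-1\Big),\qquad
d_0=\rho_B\min\{a_{B-1}-a_{B-2},\ a_B-a_{B-1}\}.
$$

*Every pattern $O$ is produced by a tariff with at most $2n+1$ periods.*

*Proof.* Set the clock so that the charging interval is $[a_B-H,a_B]$. Let the price be $\Gamma^-$ at the times $a_{B-1}+x/\rho_B$ with $x\in O$, and $\Gamma^+$ at all other times.

A schedule for the target $1-d$ charges for a total time $a_B-T$, where $T=d/\rho_B$. By time $t$, it must have charged for at least $t-T$. By concavity, its charging rate at almost every cheap time $t$ is at most $f'(t-T)$. Charging without pause on $[T,a_B]$ attains all these bounds.

At a cheap time $t$, the rate $f'(t-T)$ is $\rho_{B-1}$ if $t<a_{B-1}+T$, and $\rho_B$ if $t>a_{B-1}+T$. The largest possible amount of cheap energy is therefore

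$$
E(d)=|O|+(\rho_{B-1}/\rho_B-1)\,|O\cap[0,d]|.
$$

Since $c(1-d)=\Gamma^+(1-d)-(\Gamma^+-\Gamma^-)E(d)$, equation (5) follows. $\square$

**Lemma 5.2.** *In the fixed-tariff setting, let $p$ be the first index with $\Gamma_p>\Gamma_{p+1}$. Put*

$$
g=\Gamma_p-\Gamma_{p+1},\qquad M=4\Gamma_{\max},\qquad v=\frac{g}{10\,\Gamma_{\max}H},
$$

$$
\alpha=\Gamma_P+M,\qquad \beta=\alpha+\frac M{2n},\qquad d_0=\frac{v\Delta_{\min}}2 .
$$

*Every pattern $O$ with $n$ intervals is produced by a curve with at most $2n+4$ segments and with $\rho_1/\rho_B\le1/d_0$.*

*Proof.* Let $H_i=\Delta_1+\dots+\Delta_i$ and $\xi=1/(2n)$. Let $j(d)$ be the number of intervals of $O$ that lie entirely to the left of $d$. Define

$$
u(d)=v(1+\xi)^{j(d)},\qquad \bar u(d)=u(d)\big(1+\xi\mathbf 1_O(d)\big),\qquad T(d)=\int_0^d\frac{dx}{u(x)}.
$$

Both $u$ and $\bar u$ are non-decreasing, with values in $[v,2v]$. In particular, $T_0=T(d_0)\le\Delta_{\min}/2$.

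*The curve.* Define $f$ on $[0,H]$ by $f(0)=0$ and the following slopes, where $0<d<d_0$:

$$
\begin{aligned}
f'(t)&=A &&\text{for } 0<t<H_p-T_0,\\
f'(H_p-T(d))&=\big(M\bar u(d)+2v(\Gamma_P-\Gamma_{p+1})\big)/g,\\
f'(t)&=2v &&\text{for } H_p<t<H-T_0,\\
f'(H-T(d))&=u(d).
\end{aligned}
$$

The constant $A$ is chosen so that $f(H)=1$. The slopes in the second line lie between $2v\Gamma_{\max}/g\ge2v$ and $10v\Gamma_{\max}/g=1/H$. All slopes after the first line are thus at most $1/H$, which gives $1/H\le A\le2/\Delta_{\min}$. It follows that $f$ is concave, has at most $2n+4$ segments, and satisfies $\rho_1/\rho_B\le1/d_0$. Moreover, $f(H-T(d))=1-d$.

*The optimal schedule.* A full charge leaves no idle time. A schedule for $1-d$ is idle for a total time $T=T(d)$. Let $e_i$ be its idle time in period $i$, and let $E_i=e_1+\dots+e_i$. By summation by parts, its saving relative to $c(1)$ is

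$$
\Gamma_Pd+\sum_{i<P}(\Gamma_i-\Gamma_{i+1})\big(f(H_i)-f(H_i-E_i)\big).
$$

We bound this sum in three parts. The terms with $i<p$ add up to

$$
A\sum_{i<p}(\Gamma_i-\Gamma_p)e_i\le0,
$$

by the choice of $p$. The terms with $p<i<P$ add up to

$$
2v(\Gamma_{p+1}-\Gamma_P)T+2v\sum_{i>p}(\Gamma_i-\Gamma_{p+1})e_i
\le2v(\Gamma_{p+1}-\Gamma_P)T+2v\Gamma_{\max}(T-E_p).
$$

By the lower bound on the slopes just before $H_p$, the term with $i=p$ is at most

$$
g\big(f(H_p)-f(H_p-T)\big)-2v\Gamma_{\max}(T-E_p).
$$

The multiples of $T-E_p$ cancel, and all three bounds are attained when $e_p=T$. Finally, substituting $t=H_p-T(x)$ gives

$$
g\big(f(H_p)-f(H_p-T)\big)=Md+M\xi\,|O\cap[0,d]|+2v(\Gamma_P-\Gamma_{p+1})T.
$$

The largest saving is therefore $(\Gamma_P+M)d+M\xi\,|O\cap[0,d]|$, which is (5). $\square$

### 5.2 Instances with a single ring

The next lemma rules out any escape through additional rings or vehicles.

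**Lemma 5.3.** *Let $R=4L$ and $W\ge3\lambda$. Suppose that $\nu=\nu(0,\frac12)$ satisfies $m-\frac13\le\nu\le m$ for an integer $m\ge1$. A solution with one ring and $m$ zones costs at most $mF$. Every other solution costs at least $mF+\lambda/3$.*

*Proof.* The first claim follows from $h\le F$. For the second, let $0\le a<b\le\frac12$ and $t=a/b$. Since $a(1-a)\le b(1-b)$, we have $\nu(0,a)\ge t^2\nu(0,b)$. Also, $\nu(a,b)=(1+t)\sqrt{1-t}\;\nu(0,b)$. Hence

$$
\nu(0,b)-\nu(0,a)\le\sqrt{1-t}\;\nu(a,b). \tag{6}
$$

In particular, in any solution, $\sum_{i\le j}\nu(b_{i-1},b_i)\ge\nu(0,b_j)$ for every $j$.

Consider a solution with at least two rings and $N$ zones. Let its outermost ring have inner radius $a=t/2$ and $n\ge1$ zones. If $t\le\frac35$, then $(1+t)^2(1-t)=1+t(1-t-t^2)\ge1$. This gives $n\ge\nu$, so $n\ge m$ and $N\ge m+1$. If $t>\frac35$, then (6) gives

$$
N\ge\nu(0,a)+n\ge\nu+\big(1-\sqrt{2/5}\big)n>\nu+\tfrac13\ge m.
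$$

A single ring needs at least $m$ zones. Every solution covered by the second claim therefore has $N\ge m+1$ zones. By Lemma 3.2(a) and (6), its cost is at least

$$
NF-2\lambda(N-\nu)\ge(m+1)F-\tfrac83\lambda\ge mF+\lambda/3. \qquad\square
$$

We now use a pattern to favor a prescribed set of sizes. With $\alpha$, $\beta$ and $d_0$ as in Lemma 5.1 or Lemma 5.2, put

$$
\gamma=\frac{\beta-\alpha}3,\qquad \eta=\min\Big\{d_0,\frac\gamma\beta\Big\}.
$$

Note that $\eta\le\frac13$ and $\gamma\le\lambda/3$.

**Proposition 5.1.** *Let $S\subset(0,\eta]$ have $n$ elements, and let $m\ge1$. In either setting, there are an instance with $R=4L$ and $\nu(0,\frac12)=m-\eta$, and a function $\Pi$ on $[0,\eta]$, with the following properties.*

*(a) $\Pi$ vanishes on $S$, and $\Pi(s)\ge\gamma\operatorname{dist}(s,S)$ for all $s$.*

*(b) The solutions with one ring and $m$ zones have sizes $1-s_1,\dots,1-s_m$, where $s_j\ge0$ and $\sum_js_j=\eta$. Their cost is $Z+\sum_j\Pi(s_j)$, where $Z$ does not depend on the solution.*

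*Proof.* Choose $\delta$ so that $\nu(0,\frac12)=m-\eta$. A zone of size $1-s$ needs an SoC of $1-D(s)$, where $D(s)=s-s^2/2$. For $s\le\eta$ we have $D(s)\le d_0$. The zone costs $F-G(s)$, where $G(s)=c(1)-c(1-D(s))$.

Let $\mu=\alpha+\gamma$. If $c$ has pattern $O$, then for almost every $s\in[0,\eta]$,

$$
G'(s)=(1-s)\beta\ge\mu+\gamma\ \text{ if } D(s)\in O,\qquad
G'(s)=(1-s)\alpha\le\mu-\gamma\ \text{ otherwise.} \tag{7}
$$

Let $\sigma_1<\dots<\sigma_n$ be the elements of $S$. Let $O$ consist of $[0,D(\sigma_1)]$ and the intervals $[x_i,D(\sigma_{i+1})]$ for $i<n$, where $x_i$ solves

$$
G(\sigma_{i+1})-G(\sigma_i)=\mu(\sigma_{i+1}-\sigma_i).
$$

This equation is linear in $x_i$ by (5). By (7), its solution lies strictly between $D(\sigma_i)$ and $D(\sigma_{i+1})$. Realize the pattern $O$ by Lemma 5.1 or Lemma 5.2.

Put $G_0=G(\sigma_1)-\mu\sigma_1$ and $\Pi(s)=G_0+\mu s-G(s)$. Then $\Pi$ vanishes on $S$. By (7), its slope is at most $-\gamma$ before $\sigma_1$ and at least $\gamma$ after $\sigma_n$. Between consecutive elements of $S$, the slope is first at least $\gamma$ and then at most $-\gamma$. This proves (a). Part (b) holds with $Z=m(F-G_0)-\mu\eta$. $\square$

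### 5.3 Many sizes are necessary

We use the following fact about powers of two:

$$
\text{if } m \text{ numbers from } \{1,2,4,\dots\} \text{ have sum } 2^m-1,\text{ then they are } 1,2,\dots,2^{m-1}. \tag{8}
$$

Indeed, repeatedly merging two equal terms leads to the binary expansion of $2^m-1$. That expansion has $m$ terms, so no merge can have occurred.

**Theorem 5.1.** *In either setting, for every $k\ge1$ there is an instance with $R=4L$ that has the following properties for all $W\ge3\lambda$. Every optimal solution consists of one ring with $k+1$ sectors of pairwise different sizes, and*

$$
OPT_k-OPT\ge\gamma\eta\,2^{-k-1}.
$$

*This is $\Omega(2^{-k})$ in the fixed-curve setting and $\Omega(k^{-2}2^{-k})$ in the fixed-tariff setting. The implied constants, and an upper bound on $\lambda$, depend only on the fixed data.*

*Proof.* Let $m=k+1$ and $\kappa=\eta/(2^m-1)$. Apply Proposition 5.1 with $S=\{\kappa,2\kappa,\dots,2^{m-1}\kappa\}$. Using each element of $S$ once gives a solution of cost $Z$, so $Z\le mF$. By Lemma 5.3 and (8), this solution is optimal, and it is unique up to the order of the sectors.

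Now take a solution with one ring, $m$ zones and at most $k$ sizes. Round each $s_j$ to a nearest element of $S$, rounding equal values in the same way. Two of the rounded values coincide. By (8), their total is a multiple of $\kappa$ other than $\eta$. Hence $\sum_j\operatorname{dist}(s_j,S)\ge\kappa$, and the solution costs at least $Z+\gamma\kappa$. By Lemma 5.3, every solution with more rings or more zones costs at least $Z+\lambda/3\ge Z+\gamma\kappa$.

In the fixed-curve setting, $\gamma$, $\eta$ and $\lambda$ are constants. In the fixed-tariff setting, $\gamma=M/(6m)$, $\eta=\Omega(1/m)$ and $\lambda\le\Gamma_{\max}/d_0$. $\square$

Equal zones are thus optimal under every tariff only for a linear curve, and for every curve only under a non-decreasing tariff.

**Example 5.1.** Let the curve have two segments and reach an SoC of $0.75$ after four hours and $1$ after eight hours. Let $\Gamma^-=1$ and $\Gamma^+=3$. Then $\alpha=3$, $\beta=\lambda=7$, $d_0=\frac14$, $\gamma=\frac43$ and $\eta=\frac4{21}$. Theorem 5.1 gives

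$$
OPT_k-OPT\ge\tfrac8{63}\,2^{-k}\ge\lambda2^{-k}/56
$$

for every $W\ge21$. This range includes all $W\ge8\lambda$. Since $c(1)=3-2|O|\ge2.5$, it also includes the value $W=10c(1)$ used in the experiments of González-Rodríguez et al. (2024).

### 5.4 NP-hardness

**Theorem 5.2.** *In either setting, with rational fixed data, it is NP-hard to decide whether $OPT$ is at most a given rational number. This holds even if $R=4L$, $W=8\lambda$, and the optimal fleet size is bounded by the length of the input.*

*Proof.* We reduce from Subset Sum (Karp, 1972). Given positive integers $w_0,\dots,w_{m-1}$ and $t\le\sum_iw_i$, with $m\ge2$, the question is whether some subset of the $w_i$ has sum $t$. Put

$$
U=1+m\max_iw_i,\qquad N=U(2^m-1)+t,\qquad
S=\frac\eta N\big\{U2^i,\ U2^i+w_i:\ 0\le i<m\big\}.
$$

The set $S$ has $n=2m$ elements and lies in $(0,\eta]$.

Suppose that $m$ elements of $S$, with repetitions allowed, have sum $\eta$. Multiply by $N/\eta$ and compare quotients and remainders modulo $U$. The powers of two have sum $2^m-1$, and the selected $w_i$ have sum $t$. By (8), each index $i$ is used exactly once, so the answer is yes. Conversely, a subset with sum $t$ gives $m$ elements of $S$ with sum $\eta$.

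Apply Proposition 5.1 with $L=1$ and $R=4$. By Lemma 5.3, the optimum has one ring and $m$ zones. If the answer is yes, then $OPT=Z$. If it is no, rounding the $s_j$ to $S$ gives a multiple of $\eta/N$ other than $\eta$, so $OPT\ge Z+\gamma\eta/N$.

The tariff, the curve and $Z$ are rational and can be computed in polynomial time. Only the density, which is determined by $\nu=\pi\sqrt{\delta/12}=m-\eta$, is irrational. Using polynomially many digits of $\pi$, choose instead a rational $\delta$ with

$$
m-\eta\le\nu\le m-\eta+\zeta,\qquad\zeta=\frac{\gamma\eta}{3\beta N}.
$$

Lemma 5.3 still applies, and the required total $\sum_js_j$ falls by at most $\zeta$. Since $G$ is non-decreasing and $\beta$-Lipschitz on $[0,\eta]$, the optimum rises by an amount between $0$ and $\beta\zeta=\gamma\eta/(3N)$. The threshold $Z+\gamma\eta/(2N)$ therefore separates the two cases. $\square$

In these instances, equation (5) gives $c$ in closed form at every SoC that a fleet of $m$ vehicles can use. The difficulty thus lies in sizing the zones rather than in evaluating the charging cost.

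## 6 Conclusions and future work

The optimality of equal zones does not extend to any non-linear curve under arbitrary tariffs, or to any tariff with a price decrease under arbitrary curves. In these settings no fixed number of sizes is exact, and the EVFSP is NP-hard. An approximate version does extend. When $W\ge8\lambda$, the worst-case loss with $k$ sizes per ring is $\lambda2^{-k}$ up to a factor $O(\sqrt k)$. Together with the bound on the number of rings, this shows that a near-optimal solution can be described by a number of sizes and multiplicities that does not grow with the fleet.

Several questions remain. We do not know whether the factor $\sqrt k$ in the upper bound, or the factor $k^{-2}$ in the fixed-tariff lower bound, can be removed. We have not optimized the constants. Our constructions use many very short periods or curve segments, so they establish neither strong NP-hardness nor hardness when both $B$ and $P$ are fixed. Finally, the complexity of choosing the ring radii when $c$ is convex remains open.
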